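# Compression Below the KL Divergence in Federated Learning via Pooled Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplink communication limits the scale of federated learning (FL). In stochastic FL, each of $N$ clients holds a distribution $q_n$, all parties know a global distribution $p$, and the server wants the average of the clients' expectations of a function. Existing schemes use $p$ as side information to convey one sample per client in about $D_{KL}(q_n\|p)$ nats. We show that the threshold for estimating the average is lower by $\ln N$ nats per client, and that no protocol lowers it further in the worst case, even if the clients interact. For bounded functions and every law of the likelihood ratio, we determine the minimax error with $b$ bits per client, up to universal constants and an additive $O(N^{-1/2})$ term. Over a KL ball of radius $D\ge1$ no additive term is needed: for all $N$, $b$ and $D$, the error is of order
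$$\min\Big\{1,\ \frac{D}{b+\log_2N}+\sqrt{\frac{D}{Nb}}\Big\}.$$
These results replace the $N$-client guarantee of Isik et al. (2024), which we show to be false for large $N$.

## 1 Introduction

Many FL algorithms describe the update of client $n$ by a probability distribution $q_n$, and the server needs only an average of expectations under these distributions. Isik et al. (2024) observed that such algorithms come with a natural global distribution $p$ close to every $q_n$. In their method, KLMS, a client and the server draw about $\exp D_{KL}(q_n\|p)$ common candidates from $p$, and the client names one of them by importance sampling. Their main theorem extends a bound of Chatterjee and Diaconis (2018) to $N$ clients and asserts an error that decays exponentially in $N$.

How much can the server really gain from having many clients? KLMS normalizes its weights separately at each client, which creates a bias that averaging does not remove. Its stated guarantee therefore fails (Appendix A). There is nevertheless a large gain of another kind. We let a client report that none of its candidates is suitable, and we give all other reports a common weight. The $N$ candidate lists then act as one long list, so each can be $N$ times shorter. We call this Pooled Rejection Coding (PRC). Most of the paper shows that a layered version of PRC is optimal among all protocols.

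Our contributions are as follows.

1. We prove an $N$-client bound for square-integrable functions and heterogeneous clients, in which the overhead $r$ of the single-client bound becomes $r+\ln N$. In particular, $r$ may be negative (Theorem 4.1).
2. We give an explicit formula for the minimax error at every likelihood-ratio law, valid up to constants and an additive $O(N^{-1/2})$ term. One message per client attains it, and the converse covers all interactive protocols (Theorem 4.2).
3. We locate the threshold in the number of bits with leading constant one in the error (Theorem 4.3).
4. We determine the minimax error, up to constants and for all parameters, for bounded likelihood ratios and for KL balls of radius at least one (Section 4.3).

## 2 Related Work

**Importance Sampling and Channel Simulation:** KLMS builds on Chatterjee and Diaconis (2018) and Havasi et al. (2019). Egger et al. (2025) refine its analysis for Bernoulli distributions. Block and Polyanskiy (2023) analyze truncated rejection sampling, on which our basic module is built. Block and Shetty (2026) characterize the number of proposal samples needed to estimate a normalizing constant, and sharpen the Chatterjee–Diaconis bound. Their converse concerns samples, and does not constrain a client that knows $q_n$ and may encode it arbitrarily.

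The cost of conveying one sample is known very precisely, both for exact simulation (Harsha et al., 2010; Li and El Gamal, 2018; Li, 2026) and for approximate simulation (Lungu et al., 2026). We go below that cost by not requiring a sample from every client.

**Estimation under Communication Constraints:** Andoni et al. (2022) and Gopalan et al. (2025) study two-party estimation of inner products and expectations. The latter prove a one-way lower bound of $\Omega(k/\varepsilon^2)$ bits on a domain of size $2^k$. This corresponds to the case $N=1$, $b\ge k$ of our Corollary 4.4. The product $N2^b$ is known to govern inference when clients hold i.i.d. samples on a finite alphabet (Han et al., 2018; Acharya et al., 2020). The distributed simulation of Acharya et al., in which clients may abstain, is the closest precedent for PRC. Our clients hold arbitrary, different distributions, and our bounds resolve the whole law of the likelihood ratio.

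**Tools:** Our Gaussian module adapts the maximum-index estimator of Hadar and Shayevitz (2019). The converse uses a correlation-testing instance in the spirit of Hadar et al. (2019), together with an inequality of Jayram (2009), applied as in Braverman et al. (2016). Barnes et al. (2020) bound the Fisher information of a $b$-bit message by $O(b)$ for sub-Gaussian scores and by $O(2^b)$ for finite-variance scores. Neither bound suffices here. Lemma C.5 combines the two regimes through a truncation in the style of Fuk and Nagaev (1971).

## 3 Preliminaries

**Setting.** Let $q_1,\dots,q_N\ll p$ be probability distributions on a measurable space $\mathcal X$. Write $\rho_n=dq_n/dp$ and $L_n=D_{KL}(q_n\|p)$, in nats. Set
$$I(f)=\frac1N\sum_{n=1}^N\mathbb E_{q_n}f,\qquad \|f\|^2=\frac1N\sum_{n=1}^N\mathbb E_{q_n}f^2 .$$
The server forms an estimate $\hat I(f)$ from $f$, the messages and shared randomness. As in KLMS, the messages do not depend on $f$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

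**KLMS.** Client $n$ selects one of $K_n=\exp(L_n+r)$ candidates with probability proportional to $\rho_n$, where $r\ge0$. The server averages $f$ over the selections. Let $\bar I(f)$ be the conditional mean of the estimate given all candidates. Theorem 4.1 of Isik et al. (2024) states that
$$\mathbb P\Big(|\bar I(f)-I(f)|\ge\frac{2\|f\|_{\mathbf q}\,\epsilon_0}{1-\epsilon_0}\Big)\le2\epsilon_0,\qquad \epsilon_0^2=e^{-Nr/4}+2\sqrt{\prod_n q_n(\ln\rho_n>L_n+r/2)}. \tag{1}$$
Here $\|f\|_{\mathbf q}^2=I(f)^2+N^{-2}\sum_n\mathrm{Var}_{q_n}f$. For $N=1$ this is the theorem of Chatterjee and Diaconis. For large $N$ it is false.

**Protocols.** In a *one-shot* protocol each client sends $b\ge1$ bits without seeing the other messages. In an *interactive* protocol the clients write bits on a public board. The board and the shared randomness determine who writes next and when to stop, and each client writes at most $b$ bits in every run. For a class $\mathcal Q$ of distributions, define
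$$\mathcal R(\mathcal Q;N,b)=\inf_{\text{protocols}}\ \sup_{q_1,\dots,q_N\in\mathcal Q}\ \sup_{|f|\le1}\ \mathbb E|\hat I(f)-I(f)|.$$
All our upper bounds on $\mathcal R$ are attained by one-shot protocols, for every $(\mathcal X,p)$. All our lower bounds hold for interactive protocols when $p$ is uniform on $[0,1]$, and hence whenever $p$ is atomless on a standard Borel space.

**Likelihood-ratio classes.** Let $\mu$ be a law on $[0,\infty)$ with mean one, and let $R\sim\mu$. The class $\mathcal Q(\mu)$ consists of all $q\ll p$ such that $\mathbb E_p\varphi(dq/dp)\le\mathbb E\varphi(R)$ for every convex $\varphi$. In other words, no $f$-divergence of $q$ from $p$ exceeds the value prescribed by $\mu$. The class contains every $q$ whose likelihood ratio has law $\mu$ under $p$.

## 4 Pooled Rejection Coding (PRC)

Section 4.1 describes the basic scheme and its guarantee. Section 4.2 allocates bits across the levels of the likelihood ratio and establishes optimality. Section 4.3 works out two examples.

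### 4.1 PRC for Stochastic FL

Assume $L_n<\infty$, and fix real numbers $r$ and $s$. Put $K_n=\lceil e^{L_n+r}\rceil$, $a_n=e^{L_n+s}$ and $\kappa=1+e^{s-r}$.

**Step 1 (shared candidates):** The server and client $n$ draw $K_n$ candidates from $p$, independently across clients.

**Step 2 (selection or abstention):** The client marks each candidate $y$ with probability $\min\{\rho_n(y)/a_n,1\}$ and picks a marked one uniformly. It sends that index with a probability specified in Appendix B. Otherwise, or if nothing is marked, it sends $0$. This takes $\lceil\log_2(K_n+1)\rceil$ bits.

**Step 3 (pooling):** The server sums $f$ over the reported candidates and multiplies by $\kappa/N$ to obtain $\hat I(f)$.

As before, $\bar I(f)$ denotes the conditional mean of $\hat I(f)$ given the candidates.

**Theorem 4.1.** *Let $\tau(s)=\frac1N\sum_nq_n(\ln\rho_n>L_n+s)$. For all $r,s\in\mathbb R$ and all $f$ with $\|f\|<\infty$, PRC satisfies*
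$$\mathbb E\big(\bar I(f)-I(f)\big)^2\le\|f\|^2\Big(\frac{Ce^{s-r}}N+\tau(s)\Big),\qquad 
\mathbb E\big(\hat I(f)-I(f)\big)^2\le\|f\|^2\Big(\frac{1+e^{s-r}}N+\tau(s)\Big).$$
*In particular, with $r_N=r+\ln N$ and $s=r_N/2$,*
$$\mathbb P\big(|\bar I(f)-I(f)|>\epsilon\|f\|\big)\le C\epsilon^2,\qquad \epsilon^2=e^{-r_N/4}+2\sqrt{\tau(r_N/2)}. \tag{2}$$

The proof is in Appendix C.1. At $N=1$, (2) recovers the valid case of (1) up to constants. For larger $N$ it gives the same guarantee with $\ln N$ fewer nats per client, down to a single bit. The second inequality controls the estimate that the server actually computes, which (1) does not address.

The norm $\|f\|$ equals $\|f\|_{\mathbf q}$ at $N=1$ and is at least as large in general. A change of norm is needed for the server's estimate: relative to $\|f\|_{\mathbf q}$, no protocol has worst-case error tending to zero as $N$ grows (Remark C.6).

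### 4.2 Layered Bit Allocation and the Optimal Error

Different levels of the likelihood ratio have different costs. For $j\ge1$, let
$$g_j=\inf\{t\ge0:\mathbb P(|R-1|>t)\le2^{-j}\},\qquad m_j=2^{-j}g_j .$$
Thus $m_j$ measures the part of $|q-p|$ carried by a set of $p$-measure $2^{-j}$. We call this part layer $j$. Its error per unit mass is
$$w_j=\min\Big\{1,\sqrt{\frac{\omega_j}{N}}\Big\},\qquad \omega_j=\begin{cases}j/b,&j\le b,\\ 2^{j-b},&j>b.\end{cases}$$
Layers with $j\le b$ can be sampled about $b/j$ times by every client. Layers with $b<j<b+\log_2N$ are reached by pooling. Deeper layers are dropped. Alternatively, a set $J$ of layers can be sent together in one Gaussian sketch. This leads to
$$\mathcal E_\mu(N,b)=\inf_{J\subseteq\mathbb N}\mathcal E_J,\qquad \mathcal E_J=\sum_{j\notin J}m_jw_j+\Big(\frac1{Nb}\sum_{j\in J}2^jm_j^2\Big)^{1/2}. \tag{3}$$

**Theorem 4.2.** *For every $\mu$ and all integers $N,b\ge1$, with $\delta=\mathbb E|R-1|\le2$,*
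$$c\,\mathcal E_\mu(N,b)\ \le\ \mathcal R(\mathcal Q(\mu);N,b)\ \le\ C\Big(\mathcal E_\mu(N,b)+\frac{\delta}{\sqrt N}\Big). \tag{4}$$
*The lower bound holds even if every $\rho_n$ has law exactly $\mu$. The term $\delta/\sqrt N$ can be removed in two ways.*

*(a) For every $\mu$, $\ \mathcal R(\mathcal Q(\mu);N,12b)\le C\,\mathcal E_\mu(N,b)$.*

*(b) If $\mathbb E[R;R>2^k]\ge1/2$ for an integer $k\ge1$, then $\mathcal R(\mathcal Q(\mu);N,b)\le C\sqrt{1+b/k}\ \mathcal E_\mu(N,b)$.*

The proof is in Appendices C.2 and C.3. By (b), $\mathcal R\asymp\mathcal E_\mu$ whenever the budget is at most a constant multiple of a typical log-likelihood ratio $k\ge1$. This is the regime for which KLMS was designed.

The sketch is needed for optimality. If $m_j\asymp2^{-j/2}$ and $b=1$, then $J=\emptyset$ gives order $(\log N)/\sqrt N$, whereas $J=\{j\le\log_2N\}$ gives order $\sqrt{(\log N)/N}$.

At the threshold we can also remove the constants.

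**Theorem 4.3.** *Let $t(a)=\mathbb E[R;R>a]$ and $M=N2^b$. For every $\lambda\ge1$,*
$$t(\lambda M)-\frac5{\sqrt\lambda}\ \le\ \mathcal R(\mathcal Q(\mu);N,b)\ \le\ t(M/\lambda)+\sqrt{\frac1N+\frac2\lambda}.$$

The proof is in Appendix C.4. If $\rho=dq/dp$ has law $\mu$, then $t(a)=q(\rho>a)$. So when $\ln\rho$ concentrates around $L$ under $q$ and $N$ is large, the error falls from nearly $1$ to nearly $0$ at $b\ln2\approx L-\ln N$.

For a precise version, suppose that $N\to\infty$, that $\sigma\to\infty$, and that $(\ln\rho-L)/\sigma$ is asymptotically standard normal under $q$. If $b\ln2=L-\ln N+z\sigma+o(\sigma)$, then taking $\ln\lambda=\sqrt\sigma$ gives $\mathcal R\to1-\Phi(z)$, where $\Phi$ is the normal distribution function.

### 4.3 Examples

The proofs for this section are in Appendix D.

**Bounded likelihood ratios:** Here a single layer determines the error.

**Corollary 4.4.** *For all integers $k,N,b\ge1$,*
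$$\mathcal R(\{q:dq/dp\le2^k\};N,b)\asymp\begin{cases}\min\big\{1,\sqrt{2^{k-b}/N}\big\},&b\le k,\\ \sqrt{k/(Nb)},&b\ge k.\end{cases}$$

For comparison, let every client hold $p(\cdot\mid A)$ with $p(A)=2^{-k}$, and let $f=\mathbf 1_A$. A list of $2^b$ candidates meets $A$ with probability at most $2^{b-k}$. For $b<k$, KLMS therefore has error at least $1-2^{b-k}\ge1/2$ for every $N$. PRC has error $O(\varepsilon)$ once $N\ge2^{k-b}/\varepsilon^2$.

**KL balls:** Suppose that only a bound on the KL divergence is known, with no concentration of $\ln\rho_n$.

**Corollary 4.5.** *For all $D\ge1$ and all integers $N,b\ge1$,*
$$\mathcal R(\{q:D_{KL}(q\|p)\le D\};N,b)\asymp\min\Big\{1,\ \frac D{b+\log_2N}+\sqrt{\frac D{Nb}}\Big\}.$$

One bit per client thus suffices for the error to vanish uniformly over the ball. At any fixed budget, however, the best possible decay is $1/\log N$.

## 5 Discussion & Conclusion

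For estimating an average, the quantity to compare with the likelihood ratio is the pooled list size $N2^b$. This saves $\ln N$ nats per client, and interaction between clients does not increase the saving.

Three limitations remain. First, for a general $\mu$ and errors below $\delta/\sqrt N$, our bounds leave a factor of at most $C\sqrt b$ in the error, or a factor of $12$ in the bits. Second, the converses are worst-case over $f$ and over the class, so a known linear $f$ on a parametric family may be cheaper. Third, we do not address computation: PRC uses the number $\mathbb E_p\min\{\rho_n,a_n\}$, and the layered scheme uses a decomposition that depends on $\mu$.

## Appendix A Additional Details on Prior Work

We show that (1) fails for large $N$. Let $p=\mathrm{Bern}(1/2)$, $q_n=\mathrm{Bern}(3/4)$, $f(x)=x$ and $K_n=2$. Then
$$L_n=\tfrac34\ln\tfrac32+\tfrac14\ln\tfrac12\in(0.130,\,0.131),\qquad r=\ln2-L_n>0 .$$
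Since $L_n+r/2>0.411>\ln\frac32=\max\ln\rho_n$, the tail probabilities in (1) vanish and $\epsilon_0=e^{-Nr/8}$. So (1) would give $\bar I(f)\to3/4$ in probability. But $\bar I(f)\in[0,1]$, and for every $N$,
$$\mathbb E\bar I(f)=\tfrac14\cdot1+\tfrac12\cdot\tfrac34=\tfrac58 .$$
This is a contradiction. The argument given for (1) computes a variance as though the $\prod_nK_n$ tuples of candidates were independent, although they are formed from only $\sum_nK_n$ samples.

## Appendix B Coding Modules

We use three standard facts (see Boucheron et al., 2013).

- The Efron–Stein inequality: if $X$ is a function of independent variables and $X_i$ does not depend on the $i$th, then $\mathrm{Var}X\le\sum_i\mathbb E(X-X_i)^2$.
- Its special case for uniform $F\in\{\pm1\}^d$: $\mathrm{Var}\,u(F)\le\frac14\sum_i\mathbb E(u(F)-u(F^{\oplus i}))^2$, where $F^{\oplus i}$ has coordinate $i$ flipped.
- The maximum of $2^b$ independent standard normals has mean $\nu_b\ge c\sqrt b$ and variance at most $1$.

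**Rejection module.** The public parameters are $a,\kappa>0$ and an integer $K\ge1$. The client holds a function $0\le h\le a$ with $\mathbb E_ph+a/K\le\kappa$. Put $v=\mathbb E_ph/a$ and $\psi=\sum_{i=0}^{K-1}(1-v)^i$.

1. Both parties draw $Y_1,\dots,Y_K\sim p$ independently.
2. The client marks each index $i$ independently with probability $\alpha_i=h(Y_i)/a$. If some index is marked, it picks a marked index uniformly and sends it with probability $a/(\kappa\psi)$. In all other cases it sends $0$.
3. The server outputs $T=\kappa f(Y_i)$ on receiving $i\ge1$, and $T=0$ otherwise.

PRC is this module with $h=\min\{\rho_n,a_n\}$, $a=a_n$ and $K=K_n$.

**Lemma B.1.** *The module is well defined. If $\mathbb E_p[hf^2]<\infty$, then*
$$\mathbb ET=\mathbb E_p[hf],\qquad \mathbb ET^2=\kappa\,\mathbb E_p[hf^2],\qquad \mathrm{Var}\big(\mathbb E[T\mid Y_1,\dots,Y_K]\big)\le\frac{Ca}K\,\mathbb E_p[hf^2].$$

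*Proof.* From $(1-v)^K\le1/(1+Kv)$ we get $\psi\ge K/(1+Kv)$. Hence $a/\psi\le a(1+Kv)/K\le\kappa$, and step 2 is valid.

Realize the uniform choice by giving the indices independent uniform times in $[0,1]$ and picking the earliest marked one. Given the candidates, $i$ is picked with probability $\alpha_i\int_0^1\prod_{l\ne i}(1-t\alpha_l)\,dt$. Since $K\int_0^1(1-tv)^{K-1}dt=\psi$, the reported point has sub-probability law $h\,dp/\kappa$. The first two claims follow.

For the third, write
$$\mathbb E[T\mid Y_1,\dots,Y_K]=\frac a\psi\int_0^1\Psi_t\,dt,\qquad \Psi_t=\sum_i\alpha_if(Y_i)\prod_{l\ne i}(1-t\alpha_l).$$
Let $\Psi_t'$ be the same sum formed from $Y_2,\dots,Y_K$, which is zero if $K=1$. Then
$$\Psi_t-\Psi'_t=\alpha_1f(Y_1)\prod_{l\ge2}(1-t\alpha_l)-t\alpha_1\Psi_t'.$$
Put $B=\mathbb E_p[hf^2]/a$ and $x=Ktv$. The first term has second moment at most $B(1-tv)^{K-1}\le Be^{1-x}$.

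The sum $\sum_{i\ge2}t\alpha_i\prod_{l\ne1,i}(1-t\alpha_l)$ is the probability of exactly one success in independent trials, so it is at most $1$. Cauchy–Schwarz then gives
$$t\,\mathbb E\Psi_t'^2\le\mathbb E\sum_{i\ge2}\alpha_if(Y_i)^2\prod_{l\ne1,i}(1-t\alpha_l)\le KBe^{2-x}.$$
Since $\mathbb E\alpha_1^2\le v$, the second term has second moment at most $Bxe^{2-x}$.

By symmetry and Efron–Stein, $\mathrm{Var}\,\Psi_t\le CKBe^{-x/2}$. By Minkowski's inequality, the conditional mean has standard deviation at most
$$\frac{a(1+Kv)}K\cdot C\sqrt{KB}\int_0^1e^{-Ktv/4}dt\le Ca\sqrt{B/K}.\qquad\square$$

**Gaussian module.** The public parameters are $\sigma>0$ and $b$, and the client holds $h$ with $\mathbb E_ph^2\le\sigma^2$. The parties share $2^b$ independent centered Gaussian processes $W_k$ on $L^2(p)$ with $\mathbb E[W_k(u)W_k(u')]=\mathbb E_p[uu']$. Using private standard normals $\gamma_k$, the client computes
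$$G_k=\frac{W_k(h)+\gamma_k\sqrt{\sigma^2-\mathbb E_ph^2}}{\sigma}$$
and sends the index $k^*$ of the largest. The server outputs $T=\sigma W_{k^*}(f)/\nu_b$.

**Lemma B.2.** *If $|f|\le1$, then $\mathbb ET=\mathbb E_p[hf]$ and $\mathrm{Var}\,T\le C\sigma^2/b$.*

*Proof.* The $G_k$ are independent standard normals. With $\alpha=\mathbb E_p[hf]/\sigma$, we have $W_k(f)=\alpha G_k+G_k'$. Here the $G'_k$ are centered, independent of $(G_k)_k$, and have variance $\mathbb E_pf^2-\alpha^2$. So $W_{k^*}(f)$ has mean $\alpha\nu_b$ and variance at most $\mathbb E_pf^2\le1$. $\square$

## Appendix C Proofs

### C.1 Proof of Theorem 4.1

The rejection module applies because $\mathbb E_p\min\{\rho_n,a_n\}+a_n/K_n\le\kappa$. By Lemma B.1, $\hat I(f)$ and $\bar I(f)$ have a common bias. Its absolute value is at most
$$\frac1N\sum_n\mathbb E_{q_n}\big[|f|;\rho_n>a_n\big]\le\|f\|\sqrt{\tau(s)},$$
by Cauchy–Schwarz. The clients act independently, so Lemma B.1 also gives
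$$\mathrm{Var}\,\hat I(f)\le\frac{\kappa\|f\|^2}N,\qquad \mathrm{Var}\,\bar I(f)\le\frac{Ce^{s-r}\|f\|^2}N .$$
This proves both mean-square bounds. For $s=r_N/2$ we have $e^{s-r}/N+\tau(s)\le\epsilon^4$, and Markov's inequality gives (2). $\square$

### C.2 Upper Bounds in Theorem 4.2

Couple $R$ with a uniform variable $U$ on $(0,1)$ so that $|R-1|=\inf\{t\ge0:\mu(\{x:|x-1|>t\})\le U\}$. Let $B_j=\{2^{-j}\le U<2^{1-j}\}$. Then $|R-1|\le g_j$ on $B_j$, and $|R-1|\ge g_j$ on $B_{j+1}$. Hence
$$\delta\le\sum_jm_j\le2\delta. \tag{5}$$

We first record a dual form of (3). Call a sequence $(e_j)$ *feasible* if $0\le e_j\le w_j$ for all $j$ and $\sum_j2^{-j}e_j^2\le1/(Nb)$. Let $\mathcal E^*$ be the supremum of $\sum_jm_je_j$ over feasible sequences. Restricting to finitely supported sequences does not change this supremum.

**Lemma C.1.** $\ \mathcal E^*\le\mathcal E_\mu(N,b)\le2\mathcal E^*$.

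*Proof.* The first inequality follows by using $e_j\le w_j$ off $J$ and Cauchy–Schwarz on $J$.

For the second, put $e_j=\min\{w_j,\lambda g_j\}$. The sum $\sum_j2^{-j}e_j^2$ is continuous in $\lambda$ and vanishes at $\lambda=0$. If it never reaches $1/(Nb)$, letting $\lambda\to\infty$ gives $\mathcal E^*\ge\mathcal E_\emptyset$. Otherwise choose $\lambda$ giving equality, and set $J=\{j:\lambda g_j<w_j\}$. Then $\sum_jm_je_j$ is at least each of
$$\sum_{j\notin J}m_jw_j,\qquad \lambda\sum_{j\in J}2^jm_j^2,\qquad \frac1\lambda\sum_j2^{-j}e_j^2=\frac1{\lambda Nb}.$$
Adding the first to the geometric mean of the other two gives $\mathcal E_J\le2\mathcal E^*$. $\square$

**Lemma C.2.** *Let $(m_j)$ be any summable nonnegative sequence, and fix $J$ with $\mathcal E_J<\infty$. Suppose every client's likelihood ratio has a decomposition*
$$\rho-1=\sum_j(h_j^+-h_j^-),\qquad 0\le h_j^\pm\le2^jm_j,\qquad \mathbb E_ph_j^\pm\le m_j, \tag{6}$$
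*in which $h_J=\sum_{j\in J}(h^+_j-h^-_j)$ satisfies $\mathbb E_ph_J^2\le\sigma^2:=\sum_{j\in J}2^jm_j^2$. Then, for $|f|\le1$, one-shot protocols achieve expected error at most $C(\mathcal E_J+N^{-1/2}\sum_jm_j)$ with $b$ bits, and at most $C\mathcal E_J$ with $12b$ bits.*

*Proof.* The server knows $\mathbb E_pf$. Drop all layers $j\notin J$ with $j>b$ and $w_j=1$. This causes a bias of at most $2\mathcal E_J$. Finitely many layers outside $J$ remain, and each satisfies $\sqrt{\omega_j}=\sqrt N\,w_j$. Each client, independently of the others, will provide an unbiased estimate of its remaining part. Components whose bound $m_j$ or $\sigma$ is zero are omitted.

We use the following *lottery*. Suppose finitely many $b$-bit modules have outputs $T_i$ with $\mathbb ET_i^2\le s_i^2$, where the $s_i$ are public, and let $s=\sum_is_i$. Choose $i$ with probability $s_i/s$ from the shared randomness, run only that module, and output $sT_i/s_i$. The result has mean $\sum_i\mathbb ET_i$ and second moment at most $s^2$.

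*Protocol with $b$ bits.* For each remaining $j\notin J$ and each sign, apply the rejection module to $h_j^\pm$ with
$$K=2^b-1,\qquad a=2^jm_j,\qquad \kappa=3m_j\max\{1,\omega_j\},$$
and attach the sign to its output. By Lemma B.1 we may take $s_i=\sqrt3\,m_j(1+\sqrt Nw_j)$. Apply the Gaussian module to $h_J$. By Lemma B.2 we may take $s_i=2\sum_jm_j+C\sigma/\sqrt b$ for it. A lottery over all these modules has $s\le C(\sqrt N\mathcal E_J+\sum_jm_j)$. Averaging over the clients gives the first claim.

*Protocol with $12b$ bits.* We use three independent fields. The first has $b$ bits and carries the Gaussian module, with variance at most $C\sigma^2/b\le CN\mathcal E_J^2$. The second has $b$ bits and carries a lottery over the remaining layers $j\notin J$ with $j>b$. Here we may take $s_i=\sqrt{3N}\,m_jw_j$, so its variance is also at most $CN\mathcal E_J^2$.

The third field treats the layers $j\notin J$ with $j\le b$. For $k\ge1$, let $\ell_k=2^k$, group the layers with $\ell_k/2\le j<\ell_k$, and let $M_k$ be the sum of their $m_j$. Ignore groups with $M_k=0$. For either sign, the sum of the $h_j^\pm$ in group $k$ is at most $2^{\ell_k-1}M_k$ and has mean at most $M_k$. The rejection module with $K=2^{\ell_k}-1$ and $\kappa=2M_k$ therefore uses $\ell_k$ bits and has second moment at most $2M_k^2$.

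Put $\Lambda=\sum_kM_k\sqrt{\ell_k}$. For each group and sign, average $n_k=\lceil bM_k/(\Lambda\sqrt{\ell_k})\rceil$ independent runs. Every group used has $\ell_k\le2b$, so the total length is
$$2\sum_kn_k\ell_k\le2\Big(b+\sum_k\ell_k\Big)\le10b .$$
The variance is at most $\sum_k4M_k^2/n_k\le4\Lambda^2/b$. For $j$ in group $k$ we have $\ell_k\le2j=2Nb\,w_j^2$, so $4\Lambda^2/b\le8N\mathcal E_J^2$. Averaging over the clients gives the second claim. $\square$

Now let $q\in\mathcal Q(\mu)$ and $Y\sim p$. Strassen's (1965) theorem states that two integrable real random variables in convex order admit a martingale coupling. We may therefore realize $(R,U)$ jointly with $Y$ so that $\mathbb E[R\mid Y]=\rho(Y)$. Define
$$h_j^\pm(Y)=\mathbb E\big[(R-1)_\pm\mathbf 1_{B_j}\mid Y\big].$$
These functions satisfy (6). By Jensen's inequality, $\mathbb E_ph_J^2\le\sum_{j\in J}2^{-j}g_j^2=\sigma^2$ for every $J$. Lemma C.2 and (5) now give the upper bound in (4) and part (a).

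For part (b), the sequence $e_j=\sqrt{\min\{j,b\}/(2Nb)}$ is feasible because $\sum_jj2^{-j}=2$. Lemma C.1 gives
$$\mathcal E_\mu(N,b)\ge\frac1{\sqrt{2N}}\sum_jm_j\sqrt{\min\{j/b,1\}}. \tag{7}$$
Since $\mathbb P(R>2^k)\le2^{-k}$ and $|R-1|$ is nonincreasing in $U$,
$$\sum_{j>k}m_j\ge\mathbb E\big[|R-1|;U<2^{-k}\big]\ge\mathbb E[R-1;R>2^k]\ge\tfrac14 .$$
Thus $\delta/\sqrt N\le C\sqrt{1+b/k}\ \mathcal E_\mu(N,b)$, which proves (b). For arbitrary $\mu$, (5) and (7) give $\delta/\sqrt N\le\sqrt{2b}\ \mathcal E_\mu(N,b)$, as used in Section 5. $\square$

### C.3 Lower Bound in Theorem 4.2

Let $Z$ be a finitely valued random variable in $[-1,1]$, jointly distributed with $R$, such that $\mathbb EZ=0$ and $\Delta:=\mathbb E[RZ]\ge0$. Let $\pi$ be its law and $\mathcal Z$ its support. For $F\in\{\pm1\}^d$, define distributions on $\mathcal Z^d$ by
$$P_F(z)=\prod_{i=1}^d\pi(z_i)(1+F_iz_i),\qquad P_0(z)=\prod_{i=1}^d\pi(z_i).$$
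Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, and $\mathrm{TV}\le H$. Define
$$\eta(Z)=\sup_{d,\phi}\ \mathbb E\,H^2(P_F\circ\phi^{-1},\,P_0\circ\phi^{-1}),$$
where $F$ is uniform and $\phi$ ranges over maps on $\mathcal Z^d$ with at most $2^b$ values.

We first reduce the problem to a single client, and then bound $\eta$.

**Lemma C.3.** *Every interactive protocol has worst-case error at least $\Delta\big(1-4\sqrt{N\eta(Z)}\big)$, even when all $\rho_n$ have law exactly $\mu$.*

*Proof.* **Inputs.** Split $[0,1]$ into $d$ equal cells, and let $f_F$ equal $F_i$ on cell $i$. For $u\in\mathcal Z$, let $\mu_u$ be the law of $R$ given $Z=u$, and let $\bar r(u)$ be its mean.

Given $z\in\mathcal Z^d$ with empirical frequencies $\hat\pi$, construct a density $\rho_z$ as follows. On a fraction $\min\{1,\pi(u)/\hat\pi(u)\}$ of each cell with $z_i=u$, let the values of $\rho_z$ be distributed as $\mu_u$. The rest of $[0,1]$ has measure $\sum_u(\pi(u)-\hat\pi(u))_+$. On it, distribute the values according to the unused mass $\sum_u(\pi(u)-\hat\pi(u))_+\,\mu_u$. Then $\rho_z$ has law exactly $\mu$, and
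$$\Big|\mathbb E_p[\rho_zf_F]-\frac1d\sum_iF_i\,\bar r(z_i)\Big|\le\sum_u\bar r(u)\,|\hat\pi(u)-\pi(u)|. \tag{8}$$

Under hypothesis $\theta\in\{+1,-1\}$, draw $F$ uniformly and give $f_F$ to the server. Give each client a density $\rho_z$ with $z\sim P_{\theta F}$, independently given $F$. For each client the pairs $(F_i,z_i)$ are i.i.d., with $z_i\sim\pi$ and $\mathbb E[F_i\bar r(z_i)]=\theta\Delta$. By (8) and the law of large numbers,
$$\mathbb E_\theta|I(f_F)-\theta\Delta|\to0\qquad(d\to\infty). \tag{9}$$
Under the reference hypothesis $\theta=0$, the clients draw independently from $P_0$ instead. Let $Q_\theta$ be the joint law of $F$, all the randomness of the protocol, and the transcript.

**Reduction to one client.** This step is due to Jayram (2009), and we include its short proof. Fix $F$ and the randomness. Let $\Pi_S$ be the law of the transcript when the clients in $S$ draw from $P_F$ and the others from $P_0$. Put $u_S=\sqrt{\Pi_S}-\sqrt{\Pi_\emptyset}$.

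The inputs that produce a given transcript form a product set. Hence $\Pi_S\Pi_T=\Pi_\emptyset\Pi_{S\cup T}$ pointwise for disjoint $S$ and $T$, and so $\|u_S-u_T\|_2=\|u_{S\cup T}\|_2$. For a partition $S_1,\dots,S_k$ of the clients with $k$ even, it follows that
$$\sum_{i<j}\|u_{S_i\cup S_j}\|_2^2=\sum_{i<j}\|u_{S_i}-u_{S_j}\|_2^2\le k\sum_i\|u_{S_i}\|_2^2 .$$
A random perfect matching contains each pair with probability $1/(k-1)$. So the blocks can be merged in pairs while multiplying $\sum_i\|u_{S_i}\|_2^2$ by at most $k/(k-1)$. Add silent clients to reach a power of two, start from singletons, and iterate. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$,
$$H^2(\Pi_{[N]},\Pi_\emptyset)\le4\sum_{n=1}^NH^2(\Pi_{\{n\}},\Pi_\emptyset).$$

Under both $\Pi_{\{n\}}$ and $\Pi_\emptyset$, the other clients draw their inputs from $P_0$, independently of $F$. Once these inputs are fixed, the transcript is a function of client $n$'s input with at most $2^b$ values. By convexity, each summand has expectation at most $\eta(Z)$ over $F$. Therefore $H^2(Q_{+1},Q_0)\le4N\eta(Z)$. The same holds for $Q_{-1}$, so $\mathrm{TV}(Q_{+1},Q_{-1})\le4\sqrt{N\eta(Z)}$.

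**Testing.** Since $|\hat I-\Delta|+|\hat I+\Delta|\ge2\Delta$,
$$\tfrac12\mathbb E_{+1}|\hat I-\Delta|+\tfrac12\mathbb E_{-1}|\hat I+\Delta|\ge\Delta\big(1-\mathrm{TV}(Q_{+1},Q_{-1})\big).$$
Let $d\to\infty$ and use (9). $\square$

**Lemma C.4.** *(i) We have $\eta(Z)\le2^b\,\mathbb EZ^2$.*

*(ii) Suppose $|Z|\le1/2$, and put $S_i=z_i/(1+F_iz_i)$. Under $P_F$ the $S_i$ are independent and centered, and*
$$\eta(Z)\le2\sup_{d,\phi,F}\ \sum_AP_F(A)\,\big\|\mathbb E_{P_F}[S\mid A]\big\|_2^2,$$
*where $A$ ranges over the nonempty level sets of $\phi$.*

*Proof.* (i) This is the tensorization of maximal correlation (Witsenhausen, 1975). The monomials $z_T=\prod_{i\in T}z_i$ with $T\ne\emptyset$ are orthogonal under $P_0$, and their squared norms are at most $\mathbb EZ^2$. Expanding $P_F/P_0$ and using Bessel's inequality,
$$\mathbb E\big(P_F(A)-P_0(A)\big)^2=\sum_{T\ne\emptyset}\big(\mathbb E_{P_0}[\mathbf 1_Az_T]\big)^2\le P_0(A)\,\mathbb EZ^2 .$$
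Apply $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ and sum over the at most $2^b$ level sets.

(ii) Independence is clear, and $\mathbb E_{P_F}S_i=\mathbb EZ=0$. Since $P_0$ is the average of the $P_F$, convexity and the Efron–Stein inequality on the cube give
$$\mathbb E\,H^2(P_F\circ\phi^{-1},P_0\circ\phi^{-1})\le2\sum_A\mathrm{Var}\sqrt{P_F(A)}\le\frac12\sum_A\sum_i\mathbb E\,\frac{(P_{F^{\oplus i}}(A)-P_F(A))^2}{P_F(A)} .$$
Finally, $P_{F^{\oplus i}}/P_F=1-2F_iS_i$, so $P_{F^{\oplus i}}(A)-P_F(A)=-2F_iP_F(A)\,\mathbb E_{P_F}[S_i\mid A]$. $\square$

The next inequality is the main step of the converse. It allows the scores to have variance $1/b$, far above $2^{-b}$, provided that their large values are rare.

**Lemma C.5.** *Let $S_1,\dots,S_d$ be independent and centered, with $\mathbb ES_i^2\le1/b$ and*
$$\mathbb P(|S_i|>t)\le\begin{cases}2\cdot2^{-bt^2},&0<t\le1,\\ 2\cdot2^{-b}t^{-2},&t\ge1.\end{cases}$$
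*Then every event $A$ of positive probability satisfies*
$$\|\mathbb E[S\mid A]\|_2\le30\,y,\qquad y=\max\big\{1,(2^b\mathbb P(A))^{-1/2}\big\}.$$

*Proof.* Put $\ell=\ln(2^by^2)$ and $\lambda=\ell/(2y)$. Then $\ln2\le\ell\le by^2$ and $1/\mathbb P(A)\le e^\ell$. Fix a unit vector $\xi$, and let $X_i=\min\{\xi_iS_i,y\}$. Then $\mathbb EX_i\le0$ and $|X_i|\le|\xi_iS_i|$.

Treating $t\ge|\xi_i|$ and $t<|\xi_i|$ separately, we obtain for all $t>0$
$$\mathbb P(|\xi_iS_i|>t,\ |S_i|>1)\le2\xi_i^2\,2^{-b}t^{-2}.$$
Since $y\ge1$, integrating this bound gives
$$\mathbb E(\xi_iS_i-y)_+\le\frac{2\xi_i^22^{-b}}y,\qquad \mathbb E\big[(X_i)_+^3;|S_i|>1\big]\le6\xi_i^22^{-b}y. \tag{10}$$

We now bound $\mathbb Ee^{\lambda X_i}$. Let $\varphi(x)=e^x-1-x$ and $\zeta_i=\lambda^2\xi_i^2/b$. On $\{|S_i|\le1\}$ we use
$$\varphi(x)\le\tfrac12x^2e^{|x|},\qquad \lambda|\xi_iS_i|\le\zeta_i+\tfrac14bS_i^2,\qquad S_i^2\le\tfrac4be^{bS_i^2/4}.$$
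The tail assumption gives $\mathbb E[e^{bS_i^2/2};|S_i|\le1]\le1+\int_0^be^{u/2}2^{-u}du\le7$. Hence
$$\mathbb E\big[\varphi(\lambda X_i);|S_i|\le1\big]\le14\,\zeta_ie^{\zeta_i}.$$
On $\{|S_i|>1\}$ we use $\varphi(x)\le x^2/2+x_+^3e^{x_+}/6$. By (10) and $\lambda y=\ell/2$,
$$\mathbb E\big[\varphi(\lambda X_i);|S_i|>1\big]\le\tfrac12\zeta_i+\xi_i^2(\lambda y)^3e^{\lambda y-\ell}\le\tfrac12\zeta_i+6\xi_i^2 .$$
Therefore
$$\mathbb Ee^{\lambda X_i}\le1+15\zeta_ie^{\zeta_i}+6\xi_i^2\le\exp(16\zeta_i+6\xi_i^2).$$

We have $\sum_i\zeta_i=\lambda^2/b\le\ell/4$. Jensen's inequality and independence now give
$$\lambda\,\mathbb E\Big[\sum_iX_i\,\Big|\,A\Big]\le\ln\frac{\mathbb Ee^{\lambda\sum_iX_i}}{\mathbb P(A)}\le5\ell+6 .$$
Thus $\mathbb E[\sum_iX_i\mid A]\le2y(5+6/\ln2)\le28y$. By (10), the truncated parts contribute at most $2\cdot2^{-b}/(y\,\mathbb P(A))\le2y$. So $\mathbb E[\langle\xi,S\rangle\mid A]\le30y$ for every unit vector $\xi$. $\square$

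**Completion of the proof.** Let $(e_j)$ be feasible and finitely supported. Define $V=\mathrm{sign}(R-1)\,e_j$ on $B_{j+1}$ for $j\ge1$, and $V=0$ on $B_1$. Put
$$Z=\frac{c_0}4(V-\mathbb EV),\qquad c_0=\frac1{480}.$$
Then $|Z|\le1/2$. Since $\mathbb ER=1$,
$$\Delta=\frac{c_0}4\,\mathbb E[(R-1)V]\ge\frac{c_0}8\sum_jm_je_j .$$

Feasibility gives $\mathbb EV^2\le1/(Nb)$, and hence $|\mathbb EV|\le w_1$. The sequence $w_j$ is nondecreasing, so $|Z|\le c_0w_j/2$ whenever $U\ge2^{-j-1}$.

Let $\tilde S_i=\sqrt N\,S_i/c_0$, with $S_i$ as in Lemma C.4. We have $|S_i|\le2|z_i|$, and the law of $z_i$ under $P_F$ is at most $2\pi$. It follows that
$$P_F(\tilde S_i^2>\omega_j)\le2^{-j}\quad(j\ge1),\qquad \mathbb E_{P_F}\tilde S_i^2\le\frac{2N}{c_0^2}\,\mathbb EZ^2\le\frac1b .$$
For $t\le1$, take $j=\lfloor bt^2\rfloor$; if this is $0$, the required tail bound is trivial. For $t\ge1$, take $j=b+\lfloor\log_2t^2\rfloor$. These choices show that $\tilde S$ satisfies the hypotheses of Lemma C.5 under every $P_F$. By Lemma C.4(ii),
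$$\eta(Z)\le\frac{2\cdot900\,c_0^2}N\,\sup_{d,\phi,F}\sum_A\big(P_F(A)+2^{-b}\big)\le\frac{3600\,c_0^2}N=\frac1{64N}.$$
Lemma C.3 gives error at least $\Delta/2\ge\frac{c_0}{16}\sum_jm_je_j$. Taking the supremum over $(e_j)$ and applying Lemma C.1 proves the lower bound in (4). $\square$

**Remark C.6.** Fix $b$ and a law $\mu$ with $\delta>0$. Suppose protocols satisfy $\mathbb E|\hat I(f)-I(f)|\le\varepsilon_N\|f\|_{\mathbf q}$ on $\mathcal Q(\mu)$ for all $|f|\le1$. For such $f$ we have $\|f\|_{\mathbf q}\le|I(f)|+N^{-1/2}$. Averaging over the inputs above and using (9) gives $\varepsilon_N(\Delta+N^{-1/2})\ge\Delta/2$. By (5), (7) and Lemma C.1, we can choose $\Delta\ge c\,\delta/\sqrt{Nb}$. Hence $\varepsilon_N$ stays bounded away from zero.

### C.4 Proof of Theorem 4.3

For the upper bound, use the rejection module with
$$a=M/\lambda,\qquad h=\min\{\rho_n,a\},\qquad K=2^b-1,\qquad \kappa=1+2N/\lambda .$$
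The bias of each client is at most $\mathbb E_p(\rho_n-a)_+\le\mathbb E(R-a)_+\le t(a)$. The variance of the average is at most $\kappa/N$.

For the lower bound, let $u=\mathbb P(R>\lambda M)\le1/(\lambda M)$ and $Z=\mathbf 1\{R>\lambda M\}-u$. Then $\Delta=t(\lambda M)-u\in[0,1]$. Lemma C.4(i) gives $N\eta(Z)\le Mu\le1/\lambda$. By Lemma C.3, the error is at least
$$t(\lambda M)-u-\frac4{\sqrt\lambda}\ \ge\ t(\lambda M)-\frac5{\sqrt\lambda}.\qquad\square$$

## Appendix D Additional Details on the Examples

### D.1 Proof of Corollary 4.4

The claim is that $\mathcal R\asymp w_k$. The class equals $\mathcal Q(\mu)$, where $R=2^k$ with probability $2^{-k}$ and $R=0$ otherwise. Here $g_j\le1$ for $j\le k$, and $g_j=2^k-1$ for $j>k$.

Since $2^{-j}\omega_j\le1/b$ for all $j$, the sequence whose only nonzero entry is $e_{k+1}=w_{k+1}$ is feasible. Thus $\mathcal E_\mu\ge m_{k+1}w_{k+1}\ge w_k/4$, and (4) gives the lower bound.

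Since $\omega_j\le\omega_{j+1}\le2\omega_j$,
$$\mathcal E_\emptyset\le w_k\Big(1+\sum_{j>k}2^{(k-j)/2}\Big)\le Cw_k .$$
If $b\le12k$, then $N^{-1/2}\le Cw_k$, and (4) gives the upper bound. If $b>12k$, apply Theorem 4.2(a) with $\lfloor b/12\rfloor\ge k$ in place of $b$. $\square$

### D.2 Proof of Corollary 4.5

Write $\ell=b+\log_2N\ge1$.

**Upper bound.** The estimate $0$ has error at most $1$, so it suffices to prove the other bound. If $D_{KL}(q\|p)\le D$, then $\mathbb E_q(\ln\rho)_+\le D+1/e\le2D$. Hence $q(\rho>t)\le2D/\ln t$ for $t>1$.

For $k\ge0$, put $j_k=2^k\lceil D\rceil$ and $a_k=2^{j_k/2}$, with $a_{-1}=0$. Define
$$h^+_{j_k}=\min\{\rho,a_k\}-\min\{\rho,a_{k-1}\},\qquad h^-_{j_0}=1,\qquad m_{j_k}=12\cdot2^{-k},$$
and set all other $h_j^\pm$ and $m_j$ to zero. We have $\mathbb E_ph_{j_0}^\pm\le1$, and for $k\ge1$,
$$\mathbb E_ph_{j_k}^+\le q(\rho>a_{k-1})\le\frac{8\cdot2^{-k}}{\ln2}\le m_{j_k}.$$
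Also $h^\pm_{j_k}\le a_k\le2^{j_k}m_{j_k}$, because $j_k/2\ge k$. So (6) holds, and Lemma C.2 applies with $J=\emptyset$.

For every $j$,
$$w_j\le\sqrt{j/(Nb)}+2^{-\ell/4}+\mathbf 1\{j>\ell/2\}.$$
Summing three geometric series gives
$$\mathcal E_\emptyset\le C\Big(\sqrt{\frac D{Nb}}+2^{-\ell/4}+\frac D\ell\Big)\le C\Big(\sqrt{\frac D{Nb}}+\frac D\ell\Big).$$
If $b<12$, use the first protocol of Lemma C.2, noting that $N^{-1/2}\le\sqrt{12D/(Nb)}$. If $b\ge12$, use the second with $\lfloor b/12\rfloor\ge b/24$ in place of $b$.

**Lower bound.** Put $k=\lceil\ell\rceil+6$ and $\beta=\min\{1,D/k\}$. Let $R=1-\beta+\beta2^k\mathbf 1_A$, where $\mathbb P(A)=2^{-k}$. By convexity, $\mathbb E[R\ln R]\le\beta k\ln2\le D$. For $Z=\mathbf 1_A-2^{-k}$ we have $\Delta\ge\beta/2$, and Lemma C.4(i) gives $N\eta(Z)\le1/64$. Lemma C.3 yields
$$\mathcal R\ge\beta/4\ge c\min\{1,D/\ell\}. \tag{11}$$

If $D\le b$, the KL ball contains $\{q:dq/dp\le2^{\lfloor D\rfloor}\}$, so Corollary 4.4 gives $\mathcal R\ge c\sqrt{D/(Nb)}$. Together with (11), this proves the claim. If $D>b$, then $\ell\le b(1+\log_2N)\le2b\sqrt N$, so
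$$\sqrt{\frac D{Nb}}\le\frac D{b\sqrt N}\le\frac{2D}\ell ,$$
and (11) alone suffices. $\square$
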